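# One Exceptional Ray: Uniform Limit Theorems for Deep Leaky ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kogler, Schwarz and Kittle proved a Law of Large Numbers and a Central Limit Theorem for the log-norm of the activations of a deep bias-free random Leaky ReLU network at one fixed input. We prove both theorems for all inputs at once. Our results hold in every width $d\ge2$ for a class of sign-symmetric weights that includes Gaussian, uniform and orthogonal initialization and requires no density. For positive slopes, almost surely all inputs grow at the same exponential rate, except those on exactly one random ray. For negative slopes there is no exception. The non-exceptional inputs share a single Gaussian fluctuation, which is also that of the maximum over the unit sphere. The Lipschitz constant obeys the same Law of Large Numbers. For positive slopes it violates the Central Limit Theorem, and we identify its non-Gaussian limit law.

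## 1 Introduction

A neural network is initialized once and then evaluated on many inputs. To judge an initialization, one therefore needs to understand the whole random function that it produces.

We consider bias-free networks of fixed width $d\geq2$, given by
$$X_\ell(x)=\phi(W_\ell X_{\ell-1}(x)),\qquad X_0(x)=x\in\mathbb R^d .$$
The $W_\ell$ are independent $d\times d$ matrices with law $\mu$, and $\phi(t)=\max(t,\alpha t)$ acts on each coordinate. Under density assumptions on $\mu$, Kogler, Schwarz and Kittle [15, Theorems 3.3 and 3.4] showed that for each **fixed** $x\ne0$,
$$\frac1\ell\log|X_\ell(x)|\to\lambda\ \text{ almost surely},\qquad \frac{\log|X_\ell(x)|-\ell\lambda}{\sqrt\ell}\to\mathcal N(0,\gamma^2)\ \text{ in distribution}. \tag{1}$$
They proposed *Lyapunov initialization*, in which the weights are scaled so that the Lyapunov exponent $\lambda$ vanishes.

The null set in (1) depends on $x$. Thus (1) does not determine which inputs of a given network deviate from the rate $\lambda$. Nor does it control
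$$\|X_\ell\|:=\max_{|x|=1}|X_\ell(x)|,$$
the counterpart of the operator norm in the Furstenberg–Kesten theorem [9]. A linear map is controlled by its values on a basis, but $X_\ell$ has more and more linear pieces as $\ell$ grows. We settle both questions for sign-symmetric weights.

**Law of Large Numbers.** Let $0<\alpha<1$. We show that almost surely the first limit in (1) fails on exactly one ray, where it is replaced by a constant $\lambda^-<\lambda$. Hence exactly two growth rates occur, whatever the width. This differs from the linear case $\alpha=1$, where for Gaussian weights the exceptional inputs fill a hyperplane and Oseledets' theorem [17] gives $d$ rates.

**Central Limit Theorem.** We show that $\log\|X_\ell\|$ satisfies the Central Limit Theorem in (1). Moreover, $|X_\ell(x)|/\|X_\ell\|$ converges exponentially fast, uniformly on the sphere, and the limit is positive off the exceptional ray.

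**Lipschitz Constant.** The Lipschitz constant of $X_\ell$ also grows at rate $\lambda$. For $0<\alpha<1$, the limit law of its logarithm is the sum of a Gaussian and an independent positive multiple of a $\chi_3$ variable.

**Outline and Contributions.**

- **Uniform limit theorems.** We extend (1) to all inputs simultaneously and to the extremes over the sphere (Theorems 3.2 and 3.3).
- **A non-Gaussian limit theorem** for the Lipschitz constant (Theorem 3.4).
- **Explicit formulas** for $\lambda^-$, with consequences for Lyapunov initialization (Section 4).
- **The role of symmetry.** Theorems 3.3 and 3.4 can fail under the assumptions of [15] alone (Lemma B.12).

## 2 Related Work

**A fixed input.** The closest work is [15]. For Gaussian weights, limit laws for the log-norm at one input also appear in Gürbüzbalaban and Hu [11]. Hanin and Nica [13, Proposition 2] conjugate symmetric weights by random signs to identify the Jacobian of a ReLU network at one input with a product of independent matrices. Our Lemma B.2 is their argument. Haas et al. [12] compute Lyapunov exponents of such gated products, and Caesar [6] studies the distance between two nearby inputs to first order in the inverse width.

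**Bounds over all inputs.** Lipschitz constants of random ReLU networks are estimated in [7, 10], with the sharp results requiring the width to be large compared with the depth. Avelin and Karlsson [2] obtain infinite-depth limits from subadditive and noncommutative ergodic theorems. Subadditivity shows that $\|X_\ell\|$ and $\operatorname{Lip}(X_\ell)$ have growth rates, but does not identify these rates with $\lambda$.

**Random dynamical systems.** For random homeomorphisms of the circle, the picture of an attracting and a repelling random point is classical [1, 14, 16]. It describes the directions of the activations when $d=2$ and $\alpha>0$, but its proofs use the order structure of the circle. Our Lemma B.3 is a piecewise linear version of the local stable manifold theorem [19]. Combining local stability with a global event of positive probability is a standard route to synchronization [8]. We use it in both directions of time, which lets us control every orbit.

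## 3 Limit Theorems for Leaky ReLU Networks

**Probabilistic Setup and Notation.** A slope $\alpha>1$ reduces to the slope $1/\alpha$ by rescaling the weights. We assume throughout that
$$d\ge2,\qquad \alpha<1,\qquad \alpha\notin\{0,-1\}.$$
A *sign matrix* is a diagonal matrix with entries $\pm1$. We write $N(W)=\max\{\|W\|,\|W^{-1}\|\}$.

**Assumption 3.1.** The law $\mu$ is a probability measure on $\mathrm{GL}_d(\mathbb R)$ with the following properties.

1. **Sign symmetry:** if $W\sim\mu$, then $sWt\sim\mu$ for all sign matrices $s,t$.
2. **Moment:** $\int N(W)^\varepsilon\,d\mu(W)<\infty$ for some $\varepsilon>0$.
3. **Support:** the support of $\mu$ contains a positive multiple of every orthogonal matrix.

Every measure satisfying [15, Assumption 3.1 or 3.2] has properties 2 and 3. Indeed, its support contains all small invertible matrices or equals $\eta\cdot\mathrm O(d)$, and $\mu(N(W)>T)=O(1/T)$ by [15, Appendix C.8]. So all sign-symmetric measures of that paper are covered, including Glorot, He, orthogonal and Lyapunov initialization. We need neither densities nor independent entries.

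**Law of Large Numbers and Central Limit Theorem.**

**Theorem 3.2** (Law of Large Numbers for all inputs). *Let $\mu$ satisfy Assumption 3.1. There is $\lambda\in\mathbb R$ such that $\frac1\ell\log\|X_\ell\|\to\lambda$ almost surely, and the following hold.*

1. *If $\alpha<0$, then almost surely $\frac1\ell\log|X_\ell(x)|\to\lambda$ uniformly on $\mathbb S^{d-1}$.*
2. *If $\alpha>0$, there are a constant $\lambda^-<\lambda$ and a random unit vector $r$, whose law has no atoms, such that almost surely, for all $x\neq0$,*
$$\lim_{\ell\to\infty}\frac1\ell\log|X_\ell(x)|=\begin{cases}\lambda&\text{if }x\notin\mathbb R_{>0}\,r,\\ \lambda^-&\text{if }x\in\mathbb R_{>0}\,r.\end{cases}$$
*The convergence is uniform on compact subsets of $\mathbb S^{d-1}\setminus\{r\}$. Moreover, $\frac1\ell\log\min_{|x|=1}|X_\ell(x)|\to\lambda^-$ almost surely.*

**Theorem 3.3** (Central Limit Theorem for all inputs). *Let $\mu$ satisfy Assumption 3.1. There is $\gamma>0$ such that, in distribution,*
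$$\frac{\log\|X_\ell\|-\ell\lambda}{\sqrt\ell}\longrightarrow\mathcal N(0,\gamma^2).$$
*Put $S_\ell=X_\ell(e_1)/|X_\ell(e_1)|$. There are $c>0$ and a random continuous positively homogeneous function $h:\mathbb R^d\to[0,\infty)$ such that almost surely*
$$\sup_{|x|=1}\left|\frac{X_\ell(x)}{\|X_\ell\|}-h(x)S_\ell\right|=O(e^{-c\ell}), \tag{2}$$
*with a random implied constant. The zero set of $h$ on $\mathbb S^{d-1}$ is empty if $\alpha<0$ and equals $\{r\}$ if $\alpha>0$.*

*If $\alpha>0$, then $(\log\min_{|x|=1}|X_\ell(x)|-\ell\lambda^-)/\sqrt\ell$ also converges in distribution to a nondegenerate centered Gaussian.*

By (2), $\log|X_\ell(x)|=\log\|X_\ell\|+\log h(x)+o(1)$ for all non-exceptional $x$ simultaneously. Since $r$ has no atoms, this recovers (1). It also gives (1) for any non-exceptional input that is chosen after the weights are known.

**Theorem 3.4** (Limit theorems for the Lipschitz constant). *Let $\mu$ satisfy Assumption 3.1. Then $\frac1\ell\log\operatorname{Lip}(X_\ell)\to\lambda$ almost surely. There is $\kappa\in[0,\gamma]$ such that, in distribution,*
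$$\frac{\log\operatorname{Lip}(X_\ell)-\ell\lambda}{\sqrt\ell}\longrightarrow\sqrt{\gamma^2-\kappa^2}\,Z_0+\kappa\sqrt{Z_1^2+Z_2^2+Z_3^2},\qquad \frac1{\sqrt\ell}\log\frac{\operatorname{Lip}(X_\ell)}{\|X_\ell\|}\longrightarrow2\kappa|Z_0|,$$
*where the $Z_i$ are independent standard Gaussians. If $\alpha<0$ then $\kappa=0$, and if $\alpha>0$ then $\kappa>0$.*

For $\alpha>0$ the first limit has positive mean and positive third cumulant, so it is not Gaussian.

## 4 Lyapunov Initialization

**Formulas for the Exceptional Exponent.** Let $I(d,\alpha)=\mathbb E\log|\phi(Z)|$ for a standard Gaussian vector $Z\in\mathbb R^d$. This quantity is expressed as a one-dimensional integral and tabulated in [15].

**Theorem 4.1.** *Let $0<\alpha<1$. For independent $\mathcal N(0,\sigma^2)$ entries,*
$$\lambda^-=\log(\alpha\sigma)+I(1,1)+I(d,1)-I(d,\alpha).$$
*For the Haar measure on $\eta\cdot\mathrm O(d)$,*
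$$\lambda^-=\log(\alpha\eta)+I(d,1)-I(d,\alpha).$$

For example, take $d=2$ and $\alpha=0.1$, and scale the weights so that $\lambda=0$. The tables of [15] then give $\lambda^-\approx-1.247$ for Gaussian weights and $\lambda^-\approx-0.553$ for orthogonal weights.

**Lyapunov Initialization.** If $\lambda=0$, then almost surely no activation and no input gradient grows exponentially. Exponential decay of the activations is confined to at most one ray. When $\alpha>0$, however, the largest gradient exceeds the largest activation by a factor whose logarithm has order $\sqrt\ell$. Rescaling the weights does not change this factor.

**Sampled Lyapunov Initialization.** The sampled method of [15] selects a network using the statistic $\mathbb E_{x\sim\mathcal D}|X_\ell(x)|$, which (1) does not cover. Let $\mathcal D$ be a distribution on $\mathbb R^d\setminus\{0\}$ with finite first moment. By (2), this statistic divided by $\|X_\ell\|$ converges almost surely to $\mathbb E_{x\sim\mathcal D}h(x)$. The limit is almost surely positive by Fubini's theorem, since each fixed $x\neq0$ has $h(x)>0$ almost surely. So the statistic satisfies both limits in (1).

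## 5 Limitations and Extensions

**Symmetry.** Lemma B.12 shows that sign symmetry cannot be dropped from Theorems 3.3 and 3.4. We do not decide whether Theorem 3.2 alone survives without it.

**Constants.** The width is fixed, and we do not track how the rates depend on $d$ and $\alpha$. We have no closed formula for $\kappa$.

## 6 Conclusion

For sign-symmetric weights, the Lyapunov exponent of a Leaky ReLU network governs the entire random function. All inputs outside at most one ray have the same growth rate and the same fluctuation. When that ray is present, it makes the fluctuations of the Lipschitz constant non-Gaussian.

## A Organization of the Appendix

Section B.1 outlines the argument, and Sections B.2–B.6 develop the tools. Theorems 3.2 and 3.3 are proved in Section B.7, and Theorem 3.4 in Sections B.8 and B.9. Section B.10 contains the counterexample. Theorem 4.1 is proved in Appendix C.

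## B Proof of Limit Theorems

### B.1 Idea of proofs

Suppose $\alpha>0$, so that the layers are invertible. We find two small cones $B^+$ and $B^-$ for which each of the following events has positive probability:

- all later layers act linearly on $B^+$ and shrink its angle;
- all earlier layers, run backwards, do the same to $B^-$;
- a block of $L$ layers in between maps the entire complement of $B^-$ into $B^+$.

The third event uses the nonlinearity, since a linear map cannot send both $x$ and $-x$ into $B^+$. The three events are independent, so they occur together at many depths, which we call bottlenecks.

At a bottleneck, every orbit is in $B^-$ before the block or in $B^+$ after it. Each orbit therefore follows one repelling orbit up to some depth, and after a short transition follows one attracting orbit. The Lipschitz constant is a maximum over the depth of this transition, which leads to the maximum of a Brownian motion.

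### B.2 Notation and random matrix products

Extend the weights to an i.i.d. sequence $(W_k)_{k\in\mathbb Z}$ with shift $\theta$. Put $f_k=\phi\circ W_k$ and $F_{m,n}=f_n\circ\dots\circ f_{m+1}$ for $m\le n$, so that $X_n=F_{0,n}$. If $\alpha>0$, put $F_{n,m}=F_{m,n}^{-1}$. For a sequence of matrices we write $G_{m,n}=G_n\cdots G_{m+1}$.

Let $N_k=\max\{|\alpha|,|\alpha|^{-1}\}N(W_k)$. Then $f_k$ is $N_k$-Lipschitz and $N_k^{-1}|x|\le|f_k(x)|\le N_k|x|$.

The letters $C,c$ denote positive deterministic constants, and $C_\omega$ denotes an almost surely finite random constant. All three may change from line to line. The *angular diameter* of a cone is the diameter of its intersection with $\mathbb S^{d-1}$.

We use the following classical results. See [5, Part A, Chapters III and V] and, for the large deviation bounds, [3, Chapters 13 and 14].

**Theorem B.1.** *Let $(G_k)_{k\in\mathbb Z}$ be i.i.d. in $\mathrm{GL}_d(\mathbb R)$, with $\mathbb E N(G_1)^{\varepsilon_0}<\infty$ for some $\varepsilon_0>0$. Suppose that the semigroup generated by the support preserves no finite union of nonzero proper subspaces, and contains a matrix with a simple dominant eigenvalue. Then the Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$ satisfy $\lambda_1>\lambda_2$, and the following hold.*

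1. *For each $\varepsilon>0$ there are $C,c$ such that for all $n$ and all unit vectors $x,y$, with probability at least $1-Ce^{-cn}$,*
$$|\langle y,G_{0,n}x\rangle|\ge e^{(\lambda_1-\varepsilon)n}\quad\text{and}\quad\|\wedge^2G_{0,n}\|\le e^{(\lambda_1+\lambda_2+\varepsilon)n}.$$
2. *There is a random unit vector $v$ such that almost surely $|G_{0,n}z|/\|G_{0,n}\|\to|\langle v,z\rangle|$ for all $z$. For each fixed $z\ne0$, the limit is almost surely positive.*
3. *$(\log\|G_{0,n}\|-n\lambda_1)/\sqrt n\to\mathcal N(0,\gamma^2)$ in distribution, with $\gamma>0$.*
4. *As $m\to\infty$, the top left singular line of $G_{n-m,n}$ converges almost surely to a line $\mathbb Ru_n$, and $G_{n+1}u_n\in\mathbb Ru_{n+1}$. With probability at least $1-Ce^{-cm}$, its angle to the limit is at most $Ce^{-cm}$.*

The rate in part 4 follows from part 1. Indeed, multiplying $G$ on the right by $G'$ moves the top left singular line by an angle whose sine is at most $N(G')^2\|\wedge^2G\|/\|G\|^2$.

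We identify sign vectors with sign matrices. For a sign vector $s$, let $D_s$ be the diagonal matrix with entry $1$ where $s_i=1$ and entry $\alpha$ where $s_i=-1$. Then $\phi(y)=D_sy$ whenever $sy$ has nonnegative coordinates.

Let $\xi$ be a uniform sign vector independent of $W\sim\mu$. Theorem B.1 applies to the laws of $D_\xi W$ and $WD_\xi$. Indeed, their supports contain multiples of all orthogonal matrices, of $\operatorname{diag}(1,\alpha,\dots,\alpha)$ and of $\operatorname{diag}(\alpha,1,\dots,1)$, and $|\alpha|\neq1$. Products of the two types differ only by a factor $D_s^{\pm1}$ at each end, so they have the same exponents and the same $\gamma$. We use this $\gamma$ and set
$$\lambda=\lambda_1,\qquad\lambda^-=\lambda_d<\lambda .$$

### B.3 A single input and the inverse network

**Lemma B.2** (after [13]). *Fix $x\ne0$. One can couple $(W_k)_{k\ge1}$ with i.i.d. copies $G_k$ of $D_\xi W$ and with random sign matrices $t_k$, where $t_0=\mathrm{Id}$, so that $F_{0,k}(x)=t_kG_{0,k}x$. If $W_kF_{0,k-1}(x)$ has no zero coordinate, then the Jacobian of $f_k$ at $F_{0,k-1}(x)$ is $t_kG_kt_{k-1}$.*

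*Proof.* Take independent $W'_k\sim\mu$ and uniform signs $\xi_k$, and put $G_k=D_{\xi_k}W_k'$. Define
$$t_k=\xi_k\operatorname{sgn}(W_k'G_{0,k-1}x),\qquad W_k=t_kW_k'\,t_{k-1},$$
with $\operatorname{sgn}0=1$. The second factor of $t_k$ depends only on $W'$ and $\xi_1,\dots,\xi_{k-1}$. Hence the $t_k$ are i.i.d. uniform and independent of $W'$. By sign symmetry, the $W_k$ are i.i.d. with law $\mu$.

If $F_{0,k-1}(x)=t_{k-1}G_{0,k-1}x$, then $\xi_kW_kF_{0,k-1}(x)$ has nonnegative coordinates. So $f_k$ acts at this point by $D_{\xi_k}W_k=t_kG_kt_{k-1}$. Both claims follow by induction. ∎

By Theorem B.1(2) and (3), it follows that (1) holds for each fixed $x\ne0$.

Now let $\alpha>0$. Checking the two signs gives
$$\phi(-\phi(x))=-\alpha x. \tag{3}$$
Put $\iota=-\phi^{-1}$. Then (3) gives $\iota(y)=\alpha^{-1}\phi(-y)$, and therefore
$$f_k^{-1}=\iota^{-1}\circ\check f_k\circ\iota,\qquad\text{where }\check f_k=\phi\circ(\alpha^{-1}W_k^{-1}). \tag{4}$$
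We call the network with weights $\alpha^{-1}W_k^{-1}$ the *dual network*. Its weights satisfy Assumption 3.1. Since $D_{-s}=\alpha D_s^{-1}$, we have
$$D_{-s}\,\alpha^{-1}W^{-1}=(WD_s)^{-1}. \tag{5}$$
Hence the Lyapunov exponent of the dual network is $-\lambda^-$. On each orthant, $\iota$ is a diagonal matrix with entries in $\{-1,-1/\alpha\}$.

### B.4 Traps

For a unit vector $p$ and $0<\delta<1/4$, define the cones
$$B^+=\{t(p+w):t>0,\ |w|\le\delta\},\qquad \tilde B^+=\{t(p+w):t>0,\ |w|\le2\delta\}.$$

**Lemma B.3.** *For almost every unit vector $p$ with positive coordinates and all small $\delta$, there are events $T_k$, determined by $W_1,\dots,W_k$, with $\mathbb P(T_k^c)\le Ce^{-ck}$ and $\mathbb P(\bigcap_{k\geq1}T_k)>0$. On $\bigcap_kT_k$ the following hold for all $k\ge0$.*

- **(T1)** *$F_{0,k}$ agrees on $\tilde B^+$ with a matrix $J_k$, and $J_k\tilde B^+$ lies in one open orthant.*
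- **(T2)** *$|J_kz|\ge c\|J_k\|\,|z|$ for $z\in\tilde B^+$.*
- **(T3)** *There is a function $\psi>0$ on $\tilde B^+$, independent of $k$, such that for $z,z'\in\tilde B^+$,*
$$\left|\frac{J_kz}{\psi(z)}-\frac{J_kz'}{\psi(z')}\right|\le Ce^{-ck}\,\frac{|J_kz'|}{\psi(z')}.$$
*In particular, $J_k\tilde B^+$ has angular diameter at most $Ce^{-ck}$.*

*Proof.* For fixed weights, the inputs at which some preactivation has a zero coordinate lie in countably many hyperplanes. By Fubini's theorem, almost every $p$ almost surely avoids them. Fix such a $p$ and let $J_k$ be the Jacobian of $F_{0,k}$ at $p$. Consider the linear functionals
$$\psi_{k,i}(z)=\frac{(J_kz)_i}{(J_kp)_i},\qquad k\geq0,\quad 1\le i\le d.$$
Let $c_0=(\lambda_1-\lambda_2)/2$. For a constant $K$, define
$$T_k=\Big\{\max_{i,j}\|\psi_{k,i}-\psi_{k-1,j}\|\le Ke^{-c_0k}\Big\}.$$

By Lemma B.2, $J_k=t_kG_{0,k}$, and the signs cancel in $\psi_{k,i}$. Hence
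$$\psi_{k,i}(z)-\psi_{k-1,j}(z)=\frac{\langle G_k^{T}e_i\wedge e_j,\ G_{0,k-1}z\wedge G_{0,k-1}p\rangle}{(G_{0,k}p)_i\,(G_{0,k-1}p)_j}.$$
Apply Theorem B.1(1) with $\varepsilon=c_0/4$, and Markov's inequality to the event $\|G_k\|>e^{\varepsilon k}$. With probability at least $1-Ce^{-ck}$, all these differences have norm at most $Ce^{-(\lambda_1-\lambda_2-4\varepsilon)k}=Ce^{-c_0k}$. So $\mathbb P(T_k^c)\le Ce^{-ck}$, uniformly for large $K$. For each fixed $k$, we also have $\mathbb P(T_k^c)\to0$ as $K\to\infty$. We can therefore fix $K$ with $\sum_k\mathbb P(T_k^c)<1$.

On $\bigcap_kT_k$, the norms $\|\psi_{k,i}\|$ have a deterministic bound, and there is a functional $\psi$ with $\|\psi_{k,i}-\psi\|\le Ce^{-c_0k}$. Since $\psi_{k,i}(p)=1$, for small $\delta$ we have
$$\tfrac12\le\psi_{k,i}(p+w)\le\tfrac32\qquad\text{for all }k,i\text{ and }|w|\le2\delta.$$
If $z\in\tilde B^+$ and $F_{0,k-1}(z)=J_{k-1}z$, then the ratio of the $i$-th preactivations of $z$ and $p$ in layer $k$ is $\psi_{k,i}(z)>0$. This gives (T1) by induction. Properties (T2) and (T3) follow from $(J_kz)_i=\psi_{k,i}(z)(J_kp)_i$ and the bounds on $\psi_{k,i}$. ∎

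Fix $p$ and $\delta$ that work for the network and, if $\alpha>0$, for its dual. We say that there is a *forward trap at $n$* if the layers $f_{n+1},f_{n+2},\dots$ satisfy all the $T_k$.

For $\alpha>0$, there is a *backward trap at $n$* if the layers $\check f_n,\check f_{n-1},\dots$ satisfy all the corresponding dual events. Put $B^-=-B^+$ and $\tilde B^-=-\tilde B^+$. On $\tilde B^-$ we have $\iota(z)=-z/\alpha$. So by (4), a backward trap at $n$ gives (T1)–(T3) for the maps $F_{n,n-k}$ on $\tilde B^-$.

For $\alpha<0$ we put $B^-=\emptyset$.

### B.5 Bottlenecks

**Lemma B.4.** *There is $L\geq1$ such that, with positive probability, $F_{0,L}$ maps every nonzero vector outside $B^-$ into $B^+$.*

*Proof.* Consider the tuples $(W_1,\dots,W_L)$ for which $F_{0,L}$ maps the compact set $\mathbb S^{d-1}\setminus\operatorname{int}B^-$ into $\operatorname{int}B^+$. They form an open set, which is invariant under positive rescaling of each $W_i$. By Assumption 3.1(3), it suffices to find one tuple of orthogonal matrices in it.

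Let $\mathcal G$ be the semigroup generated by the positive scalars and the maps $\phi\circ Q$ with $Q\in\mathrm O(d)$. Put $\tau=\operatorname{diag}(1,-1,\dots,-1)$ and write $x=(x_1,x')$. Choose $Q_*,Q_p\in\mathrm O(d)$ with $Q_*e_1=d^{-1/2}(1,\dots,1)$ and $Q_pe_1=p$.

*Case $0<\alpha<1$.* By (3), $\mathcal G$ contains $\mathrm O(d)$. So it contains $g_1=\alpha^{-1}\tau\circ\phi\circ\tau\circ\phi$ and $g_2=Q_*^{-1}\circ\phi\circ Q_*$. We compute
$$g_1(x)=\begin{cases}(x_1/\alpha,\,x')&\text{if }x_1\ge0,\\(\alpha x_1,\,x')&\text{if }x_1<0,\end{cases}\qquad\quad g_2(x)_1=x_1+\frac{1-\alpha}{\sqrt d}\sum_i\max\{-(Q_*x)_i,0\}.$$
If $x\ne0$ and $x_1=0$, then the coordinates of $Q_*x$ sum to zero, so one of them is negative. Thus $g_2(x)_1>0$ whenever $x\neq0$ and $x_1\ge0$. By compactness, there is $\varepsilon>0$ such that $g_2$ maps $\{x_1\ge-\varepsilon|x|\}$ into $\{x_1\ge\varepsilon|x|\}$.

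For large $n$, the map $g_1^n$ sends the complement of a given open cone around $-e_1$ into the first of these sets. It sends the nonzero vectors of the second into a given open cone around $e_1$. Hence $Q_p\circ g_1^n\circ g_2\circ g_1^n\circ Q_p^{-1}$ has the required property.

*Case $\alpha<0$.* Now $\phi$ takes values in the nonnegative orthant. For every $x$, the vector $y=\phi(Q_*^{-1}\phi(x))$ is therefore nonnegative and has $y_1\ge c|y|$. On the nonnegative orthant,
$$\phi\circ\tau=\operatorname{diag}(1,|\alpha|,\dots,|\alpha|),\qquad\phi\circ(-\tau)=\operatorname{diag}(|\alpha|,1,\dots,1).$$
Since $|\alpha|\ne1$, a high power of one of these maps brings all such $y$ uniformly close to $e_1$ in direction. Applying $\phi\circ Q_p$ finishes the proof. ∎

**Definition B.5.** An integer $k$ is a *bottleneck* if the following hold.

1. $F_{k,k+L}$ maps every nonzero vector outside $B^-$ into $B^+$.
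2. There is a forward trap at $k+L$.
3. If $\alpha>0$, there is a backward trap at $k$.

It is an *$m$-bottleneck* if the same holds with only $T_1,\dots,T_m$ required in each trap.

The three conditions involve disjoint sets of weights, so $k$ is a bottleneck with a probability $p_0>0$. Being an $m$-bottleneck depends only on $W_{k-m+1},\dots,W_{k+L+m}$. The probability that $k$ is an $m$-bottleneck but not a bottleneck is at most $Ce^{-cm}$.

Take $m=\lfloor\sqrt n\rfloor$. An interval of length $n$ contains at least $c\sqrt n$ integers spaced $2m+L$ apart. Each is an $m$-bottleneck with probability at least $p_0$, independently of the others. Therefore
$$\mathbb P(\text{a given interval of length }n\text{ contains no bottleneck})\le Ce^{-c\sqrt n}. \tag{6}$$

Let $j'$ denote the first bottleneck larger than $j$. By (6), the moment assumption and the Borel–Cantelli lemma, for all $j\ge0$,
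$$j'-j\le C_\omega\log^2(j+2),\qquad Y_j:=\sum_{i=j+1}^{j'+L}\log N_i\le C_\omega\log^3(j+2). \tag{7}$$

### B.6 The attracting and the repelling ray

Call a random vector $V$ *local* if for each $m$ there is a function $V_m$ of $W_{-m},\dots,W_m$ with
$$\mathbb P(|V-V_m|>Ce^{-cm})\le Ce^{-c\sqrt m}.$$
In what follows, all statements about $r_n$ refer to the case $\alpha>0$.

**Lemma B.6.** *There are random unit vectors $a_n=a_0\circ\theta^n$ and $r_n=r_0\circ\theta^n$ with the following properties almost surely.*

1. *$f_n(a_{n-1})\in\mathbb R_{>0}a_n$ and $f_n(r_{n-1})\in\mathbb R_{>0}r_n$.*
2. *At every bottleneck $k$, we have $a_{k+L}\in B^+$ and $r_k\in B^-$.*
3. *$a_n$ is a function of $(W_k)_{k\le n}$, and $r_n$ is a function of $(W_k)_{k>n}$.*
4. *$r_n$ has no zero coordinate. With $s_n=\operatorname{sgn}r_n$, the vectors $a_0$, $r_0$ and $s_0$ are local.*

*Proof.* Let $k_1<k_2$ be bottlenecks with $k_2-k_1$ larger than a suitable constant. We claim that $F_{k_1+L,k_2}(B^+)$ does not meet $B^-$. If it did, its small angular diameter would force it into $\tilde B^-$. Then $B^+\subset F_{k_2,k_1+L}(\tilde B^-)$, which contradicts (T3) for the backward trap at $k_2$.

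The claim and condition 1 of Definition B.5 give
$$F_{k_1+L,k_2+L}(B^+)\subset B^+\qquad\text{and, if }\alpha>0,\qquad F_{k_2,k_1}(B^-)\subset B^-.$$
So the compact sets $F_{k+L,n}(B^+)\cap\mathbb S^{d-1}$, indexed by the bottlenecks $k\le n-L$, have the finite intersection property. Their diameters tend to zero as $k\to-\infty$. Let $a_n$ be their unique common point.

Define $r_n$ in the same way from the sets $F_{k,n}(B^-)\cap\mathbb S^{d-1}$, indexed by the bottlenecks $k\ge n$. Parts 1 and 2 follow from these definitions. By (T1), $r_n$ has no zero coordinate.

For $m\ge L$, let $k$ be the first $m$-bottleneck in $[-3m,-2m]$. By (6), with probability at least $1-Ce^{-c\sqrt m}$ it exists and is a bottleneck. The direction of $F_{k+L,0}(p)$ is then within $Ce^{-cm}$ of $a_0$. This approximation uses only $W_{-4m},\dots,W_0$.

Likewise, let $k$ be the first $m$-bottleneck in $[m,2m]$. With the same probability bound, the direction of $F_{k,0}(-p)$ is within $Ce^{-cm}$ of $r_0$ and has the same signs. This approximation uses only $W_1,\dots,W_{4m}$. Parts 3 and 4 follow. ∎

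Put $A_n=\log|F_{0,n}(a_0)|$ and $R_n=\log|F_{0,n}(r_0)|$. Both are sums of stationary integrable increments. Since $a_0$ is independent of $(W_k)_{k\ge1}$, Lemma B.2 shows that $A_n$ satisfies both limits in (1).

Next, $R_n=-\log|F_{n,0}(r_n)|$ has the same law as $-\log|F_{0,-n}(r_0)|$, and $r_0$ is independent of $(W_k)_{k\le0}$. By (4) and Lemma B.2 for the dual network, $R_n/n\to\lambda^-$ in probability. With Birkhoff's theorem we obtain
$$A_n/n\to\lambda\quad\text{and}\quad R_n/n\to\lambda^-\qquad\text{almost surely.} \tag{8}$$

### B.7 Proof of Theorems 3.2 and 3.3

**Proposition B.7.** *Almost surely there is a continuous positively homogeneous function $H\ge0$ with*
$$\sup_{|x|=1}\big|e^{-A_n}F_{0,n}(x)-H(x)a_n\big|\le C_\omega e^{-cn}.$$
*Its zero set on the sphere is empty if $\alpha<0$ and equals $\{r_0\}$ if $\alpha>0$.*

*Proof.* For a unit vector $x$, write $x_n=F_{0,n}(x)$ and $\rho_n(x)=e^{-A_n}|x_n|$.

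Suppose that $k\ge0$ is a bottleneck and $x_k\notin B^-$. Then $x_{k+L}$ and $F_{0,k+L}(a_0)$ both lie in $B^+$. By (T3), $\rho_n(x)$ converges to a limit $H(x)>0$. By (T2) and (T3), for $n\ge k+L$,
$$\rho_n(x)\le C\rho_{k+L}(x),\qquad|e^{-A_n}x_n-H(x)a_n|\le CH(x)e^{-c(n-k)}. \tag{9}$$
If $\alpha<0$, the first bottleneck $k\geq0$ works for all $x$, which gives the estimate.

Let $\alpha>0$. Suppose that $j\ge0$ is a bottleneck and $x_j\in B^-$. Since also $r_j\in B^-$, properties (T3) and (T2) of the backward trap give
$$|x-r_0|\le Ce^{-cj},\qquad c\,e^{R_n-R_j}\le\frac{|x_n|}{|x_j|}\le Ce^{R_n-R_j}\quad(0\le n\le j).$$
Dividing the second estimate by its case $n=0$ yields $|x_n|\le Ce^{R_n}$ for $0\le n\le j$.

By the first estimate, each $x\ne r_0$ has only finitely many such $j$. Let $j=j(x)$ be the last one, or $0$ if there is none. Then $x_{j'}\notin B^-$, so (9) applies with $k=j'$ and $H(x)>0$. Moreover,
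$$\rho_n(x)\le Ce^{R_n-A_n}\quad(n\le j),\qquad\rho_n(x)\le Ce^{2Y_j}\rho_j(x)\quad(n\ge j).$$
Let $\beta=(\lambda-\lambda^-)/2$. By (7) and (8), uniformly in $x$ and $n$,
$$\rho_n(x)\le C_\omega e^{-\beta\min\{n,j(x)\}},\qquad H(x)\le C_\omega e^{-\beta j(x)}.$$
These bounds also hold at $r_0$ if we put $j(r_0)=\infty$ and $H(r_0)=0$.

If $j(x)\ge n/2$, then both $\rho_n(x)$ and $H(x)$ are at most $C_\omega e^{-\beta n/2}$. If $j(x)<n/2$ and $n$ is large, then $j(x)'+L\le3n/4$ by (7), and (9) bounds the error by $C_\omega e^{-cn/4}$. This proves the estimate.

In both cases $H$ is the uniform limit of the continuous functions $\rho_n$ on the sphere. We extend it by homogeneity. ∎

*Proof of Theorems 3.2 and 3.3.* Put $r=r_0$, $H_*=\max_{|x|=1}H(x)>0$ and $h=H/H_*$. By Proposition B.7,
$$e^{-A_n}\|X_n\|=H_*+O(e^{-cn}).$$
Hence $\log\|X_n\|$ inherits both limit theorems from $A_n$. The pointwise and uniform statements of Theorem 3.2 follow from Proposition B.7 and (8).

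Each fixed input almost surely has rate $\lambda\ne\lambda^-$, so the law of $r$ has no atoms. In particular $H(e_1)>0$ almost surely. This gives $|S_n-a_n|=O(e^{-cn})$, and (2) follows.

For $\alpha>0$ we have $\min_{|x|=1}|X_n(x)|=1/\|F_{n,0}\|$. By (4), $\|F_{n,0}\|$ agrees up to a bounded factor with the norm of a dual network of depth $n$. Applying what we have just proved to the dual network gives the Central Limit Theorem for the minimum, with drift $\lambda^-$. The corresponding almost sure limit exists by Kingman's theorem applied to $\log\|F_{n,0}\|$, and so it equals $\lambda^-$. ∎

### B.8 The Jacobian along the repelling ray

In this section $\alpha>0$. Put $P_k=W_kD_{s_{k-1}}$. For $m\le n$, the Jacobian of $F_{m,n}$ at $r_m$ is
$$D_{s_n}P_{m,n}D_{s_m}^{-1}. \tag{10}$$

**Lemma B.8.** *Let $(t_k')_{k\in\mathbb Z}$ be i.i.d. uniform sign matrices, independent of the weights. Then the matrices $t_k'P_kt_{k-1}'$, $k\in\mathbb Z$, are i.i.d. with the law of $WD_\xi$.*

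*Proof.* Fix $n$ and condition on $r_n$, which is independent of $(W_k)_{k\le n}$. Run the dual layers $\check f_n,\check f_{n-1},\dots$ on the input $\iota(r_n)$. The output of $\check f_k$ has sign vector $-s_{k-1}$, so by (5) the Jacobian of this layer is $P_k^{-1}$.

By Lemma B.2 for the dual network and (5), we may write $P_k=t_kG_kt_{k-1}$ for $k\le n$. Here the $G_k$ are i.i.d. copies of $WD_\xi$ and the $t_k$ are random sign matrices. The products $t_k't_k$ are i.i.d. uniform and independent of $(G_k)$, and the law of $WD_\xi$ is sign-symmetric. This proves the claim for the indices $k\le n$, and $n$ is arbitrary. ∎

Sign matrices are isometries, so Theorem B.1 transfers to the products $P_{m,n}$. Part 4 gives unit vectors $u_n$, determined up to sign by $(P_k)_{k\le n}$, with $P_nu_{n-1}\in\mathbb Ru_n$. Define $(U_n)_{n\in\mathbb Z}$ by
$$U_0=0,\qquad U_n-U_{n-1}=\log|P_nu_{n-1}|.$$
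For the i.i.d. sequence of Lemma B.8, the limit line at time $0$ is independent of the later matrices. Hence Theorem B.1(2) gives
$$e^{U_n}\le\|P_{0,n}\|\le C_\omega e^{U_n}\qquad(n\ge0). \tag{11}$$
So $U_n$ satisfies the Law of Large Numbers and the Central Limit Theorem with the same $\lambda$ and $\gamma$ as $A_n$.

**Lemma B.9.** *The processes $n^{-1/2}\big(A_{\lfloor nt\rfloor}-\lambda nt,\ U_{\lfloor nt\rfloor}-\lambda nt\big)_{t\in[0,1]}$ converge in distribution to a centered planar Brownian motion $(\mathsf A_t,\mathsf U_t)$, possibly degenerate. Both coordinates have variance $\gamma^2t$.*

*Proof.* The increments of $(A_n,U_n)$ are the shifts of
$$V=(\log|f_1(a_0)|,\ \log|P_1u_0|).$$
By Theorem B.1(4), the matrix $u_0u_0^T$ is exponentially well approximated by a function of $W_{-m},\dots,W_0$ and $s_{-m},\dots,s_0$. Lemma B.6(4) and a union bound over these signs show that $u_0u_0^T$ is local.

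On the sphere, the functions $\log|f_1(\cdot)|$ and $\log|W_1D_s\,\cdot|$ are $N_1^2$-Lipschitz and bounded in absolute value by $\log N_1$. Substitute the approximations of $a_0$, $s_0$ and $\pm u_0$ into $V$. The error is exponentially small unless an approximation fails or $N_1$ is exponentially large. On that exceptional event we use the bound $\log N_1$ and Cauchy–Schwarz. This gives
$$\big\|V-\mathbb E[V\mid W_{-m},\dots,W_m]\big\|_{L^2}\le Ce^{-c\sqrt m}. \tag{12}$$

We now use [4, Theorem 21.1]. It states that if a centered real $L^2$ function of a two-sided i.i.d. sequence has summable approximation errors as in (12), then its autocovariances are absolutely summable. If their sum is positive, the normalized partial sum process converges to a Brownian motion with that variance. If the sum is zero, the normalized partial sums clearly tend to $0$ in $L^2$.

For each coordinate of $V$, the mean is $\lambda$ and the asymptotic variance is $\gamma^2>0$, by the limit theorems already proved. This gives tightness. Applied to linear combinations, the theorem shows that the increment of the pair over any interval is asymptotically Gaussian.

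Finally, by (12), replacing each summand by its approximation with $m=\lfloor n^{1/4}\rfloor$ changes the partial sums by $o(1)$. So increments over disjoint intervals are asymptotically independent, which identifies the limit. ∎

Define $\kappa\ge0$ by $4\kappa^2=\operatorname{Var}(\mathsf U_1-\mathsf A_1)$. The next lemma rests on the fact that the network is continuous in its weights, whereas its Jacobian jumps.

**Lemma B.10.** *We have $\kappa>0$.*

*Proof.* Suppose that $\kappa=0$.

*Step 1: resampling two layers has no effect.* Let $\zeta_k=\log|P_ku_{k-1}|-\log|f_k(a_{k-1})|$. This sequence is centered. By (12) its autocovariances are $O(e^{-c\sqrt{|k|}})$, and their sum is $4\kappa^2=0$. Hence the partial sums of $\zeta$ are bounded in $L^2$.

Let $-\Psi$ be a weak limit point of the Cesàro means of these partial sums. Then $\zeta_1=\Psi\circ\theta-\Psi$, and so
$$\Delta_n:=\sum_{-n<k\le n}\zeta_k=\Psi\circ\theta^n-\Psi\circ\theta^{-n}.$$
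Let $\Delta_n'$ be the same quantity after $(W_0,W_1)$ has been replaced by an independent copy. Since $\Psi$ is an $L^2$-limit of functions of finitely many weights,
$$\Delta_n-\Delta_n'\to0\quad\text{in }L^2. \tag{13}$$

*Step 2: computing the effect.* Condition on all weights except $W_0$ and $W_1$. We work on the event that there is a backward trap at $-1$, which has positive probability. The following objects are now fixed:

- the vectors $a_{-1}$ and $b=\phi^{-1}(r_1)$;
- the unit vector $v$ of Theorem B.1(2) for the products $P_{1,n}$;
- the function $h_1$ of Theorem 3.3 for the network $F_{1,n}$.

By (10), $|P_{1,n}b|$ grows at rate $\lambda^-<\lambda$. Hence $\langle v,b\rangle=0$.

Let $\mathcal O$ be the open set of pairs $(W_0,W_1)$ for which $y=W_1^{-1}b$ has no zero coordinate and $W_0^{-1}\phi^{-1}(y)\in\operatorname{int}B^-$. These two vectors are positive multiples of $r_0$ and $r_{-1}$.

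On $\mathcal O$, property (T1) of the backward trap fixes all the $s_k$ with $k\le-1$. So $u=\pm u_{-1}$ and the $\zeta_k$ with $k\le-1$ do not depend on the pair. Moreover $P_0=\alpha W_0$ and $P_1=W_1D_{\operatorname{sgn}y}$, and
$$\sum_{k=0}^n\zeta_k=\log|P_{1,n}P_1P_0u|-\log|F_{1,n}(f_1(f_0(a_{-1})))|.$$
Therefore, for almost every pair in $\mathcal O$,
$$\Delta_n=c_n+\log\frac{|\langle v,W_1D_{\operatorname{sgn}y}W_0u\rangle|}{h_1(\phi(W_1\phi(W_0a_{-1})))}+o(1),$$
where $c_n$ does not depend on the pair. The numerator and denominator are almost surely positive, because $\langle v,u_1\rangle\ne0$ and $h_1(a_1)>0$.

By (13), the quotient is almost everywhere equal on $\mathcal O$ to a constant $q$. That is,
$$|\langle v,W_1D_{\operatorname{sgn}y}W_0u\rangle|=q\,h_1(\phi(W_1\phi(W_0a_{-1}))). \tag{14}$$
Both sides are continuous on $\mathcal O$, so (14) holds on $\mathcal O\cap\operatorname{supp}(\mu\otimes\mu)$. The set $\mathcal O$ and the identity (14) are invariant under positive rescaling of each matrix. By Assumption 3.1(3), (14) holds for all orthogonal pairs in $\mathcal O$.

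*Step 3: crossing a kink.* Since $v\perp b$, we can choose $Q_1\in\mathrm O(d)$ such that $Q_1^{-1}v=e_1$ and $y_*=Q_1^{-1}b$ is a positive multiple of $(0,1,\dots,1)$. Note that $\phi^{-1}(y_*)=y_*$. The set of $Q_0\in\mathrm O(d)$ with $Q_0^{-1}y_*\in\operatorname{int}B^-$ is open and nonempty. So it contains some $Q_0$ with $(Q_0u)_1\ne0$.

Take $W_0=Q_0$ and let $W_1\to Q_1$ within $\mathrm O(d)$, first with $(W_1^{-1}b)_1>0$ and then with $(W_1^{-1}b)_1<0$. These pairs eventually lie in $\mathcal O$. The left side of (14) tends to $|(Q_0u)_1|$ in the first case and to $\alpha|(Q_0u)_1|$ in the second. The right side has the same limit in both cases, which contradicts $\alpha\ne1$. ∎

### B.9 Proof of Theorem 3.4

**Lemma B.11.** *Let $\alpha>0$. There is an almost surely finite random variable $\Xi$ such that for all $n\ge1$,*
$$\max_{0\le j\le n}\big(U_j+A_n-A_j-\Xi\circ\theta^j\big)\le\log\operatorname{Lip}(X_n)\le\max_{0\le j\le n}\big(U_j+A_n-A_j\big)+C_\omega\log^3(n+2).$$

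*Proof. Upper bound.* Fix $x\ne0$ and write $x_k=F_{0,k}(x)$. Let $j$ be the last bottleneck in $[0,n]$ with $x_j\in B^-$, or $0$ if there is none. We split the network into three parts.

- If $j>0$, then $F_{0,j}$ is linear on $F_{j,0}(\tilde B^-)$, which is a neighborhood of both $x$ and $r_0$. By (10) and (11), its norm there is at most $C_\omega e^{U_j}$.
- The map $F_{j,\min\{n,j'+L\}}$ is $e^{Y_j}$-Lipschitz.
- If $n>j'+L$, then $x_{j'+L}\in B^+$. By (T1) and (T2), $F_{j'+L,n}$ is linear near this point, with norm at most $Ce^{A_n-A_{j'+L}}$.

Also $|A_i-A_j|\le Y_j$ for $j\le i\le j'+L$. So $X_n$ is Lipschitz near $x$ with constant $C_\omega\exp(U_j+A_n-A_j+2Y_j)$. A uniform local Lipschitz bound away from the origin is a global one, and (7) finishes the estimate.

*Lower bound.* Let $k\ge0$ be a bottleneck. All the maps $F_{0,-m}$, $m\ge0$, are linear on the neighborhood $F_{k,0}(\tilde B^-)$ of $r_0$. Choose $\varepsilon>0$ so that $y=r_0+\varepsilon D_{s_0}u_0$ lies in this neighborhood. By (10),
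$$|F_{0,-m}(y)-F_{0,-m}(r_0)|=\varepsilon\,|D_{s_{-m}}P_{-m,0}^{-1}u_0|\le\varepsilon e^{U_{-m}}.$$

The Jacobians (10) expand $D_{s_0}u_0$ at rate $\lambda$ and $r_0$ at rate $\lambda^-$. So these vectors are not parallel, and $H(y)>0=H(r_0)$. The numbers $e^{-A_n}|F_{0,n}(y)-F_{0,n}(r_0)|$ are positive by injectivity and converge to $H(y)$. Hence they are bounded away from zero.

Dividing the two distances, we obtain a finite $\Xi$ with
$$\log\operatorname{Lip}(F_{-m,n})\ge A_n-U_{-m}-\Xi\qquad\text{for all }m,n\ge0.$$
Shifting this inequality by $j$ gives the claim. ∎

*Proof of Theorem 3.4.* Let $\alpha<0$ and let $k\geq0$ be a bottleneck. For $n\geq k+L$, the map $X_n$ is $F_{0,k+L}$ followed by a matrix of norm at most $Ce^{A_n-A_{k+L}}$. So $\|X_n\|\le\operatorname{Lip}(X_n)\le C_\omega\|X_n\|$, and the theorem holds with $\kappa=0$.

Let $\alpha>0$. The Law of Large Numbers follows from $\operatorname{Lip}(X_n)\geq\|X_n\|$ and the upper bound of Lemma B.11, because $U_j-A_j=o(j)$ almost surely.

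For the limit laws, restrict the lower bound of Lemma B.11 to the indices $j=\lfloor in/m\rfloor$, $0\le i\le m$, with $m$ fixed. By stationarity, the corresponding terms $\Xi\circ\theta^j/\sqrt n$ tend to zero in probability. Apply Lemma B.9 to both bounds and then let $m\to\infty$. We obtain
$$\frac{\log\operatorname{Lip}(X_n)-n\lambda}{\sqrt n}\to\mathsf A_1+\max_{t\le1}(\mathsf U_t-\mathsf A_t),\qquad\frac{\log\operatorname{Lip}(X_n)-A_n}{\sqrt n}\to\max_{t\le1}(\mathsf U_t-\mathsf A_t).$$

Since $\mathsf A$ and $\mathsf U$ have equal variances, the Brownian motions $\mathsf V=(\mathsf U-\mathsf A)/2$ and $\mathsf T=(\mathsf U+\mathsf A)/2$ are independent. Their variances at time $1$ are $\kappa^2$ and $\gamma^2-\kappa^2$. The first limit equals
$$\mathsf T_1+\Big(2\max_{t\le1}\mathsf V_t-\mathsf V_1\Big).$$
Pitman's theorem [18] states that $2\max_{s\le t}\mathsf B_s-\mathsf B_t$ is a three-dimensional Bessel process when $\mathsf B$ is a standard Brownian motion. So the bracket has the law of $\kappa\sqrt{Z_1^2+Z_2^2+Z_3^2}$.

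The second limit has the law of $2\kappa|Z_0|$ by the reflection principle, and $A_n-\log\|X_n\|$ is almost surely bounded. Finally, $\kappa>0$ by Lemma B.10. ∎

### B.10 A counterexample without symmetry

**Lemma B.12.** *For $d=2$ there are $\alpha\in(-1,0)$ and a law $\mu$ satisfying [15, Assumption 3.1] such that almost surely*
$$\liminf_{n\to\infty}\tfrac1n\log\operatorname{Lip}(X_n)>\limsup_{n\to\infty}\tfrac1n\log\|X_n\|,$$
*and (2) fails for every continuous $h$ that is positive on the sphere.*

*Proof.* Let $M=\begin{pmatrix}0&1\\1&-1/2\end{pmatrix}$, and let $f$ be $M$ followed by the coordinatewise absolute value. Start from a nonnegative vector $(x_0,x_1)$ with maximum norm $1$. Its iterates under $f$ are $(x_n,x_{n+1})$, where
$$x_{n+1}=|x_{n-1}-x_n/2|\in[0,1].$$
For $n\geq1$, the equality $x_{n+1}=1$ forces $(x_{n-1},x_n)=(1,0)$. If $n\ge3$, then $x_{n-1}=1$ in turn forces $x_{n-2}=0$, and so $x_n=1/2$, a contradiction. Thus $x_4,x_5<1$. By compactness and homogeneity, $\|f^m\|<e^{-2}$ for some $m$.

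Fix $\alpha>-1$ close to $-1$ and a small $\delta_0>0$. Then $\|X_m\|<e^{-2}$ and $\log(\alpha^2|\det W_1|)>-1/(2m)$ whenever all weights are entrywise $\delta_0$-close to $M$.

Let the entries $W_{ij}$ be independent. With probability $1-\varepsilon$, take $W_{ij}$ uniform on $[M_{ij}-\delta_0,M_{ij}+\delta_0]$, and otherwise take it uniform on $[-1,1]$. The densities are bounded, compactly supported and bounded below near $0$, as [15, Assumption 3.1] requires.

By [15, Appendix C.8], $\log N(W)$ is integrable under each of the sixteen components of this mixture. So for small $\varepsilon$,
$$\mathbb E\log\|X_m\|<-1,\qquad\mathbb E\log(\alpha^2|\det W|)>-1/m.$$
Hence almost surely, for large $n$, we have $\|X_n\|\le e^{-n/m}$, while each linear piece of $X_n$ has determinant at least $e^{-n/m}$ in absolute value. This gives $\operatorname{Lip}(X_n)\ge e^{-n/(2m)}$ and proves the first claim.

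Suppose that (2) holds with $h>0$. Then the image of $X_n$ has angular diameter $O(e^{-cn})$. Since the densities are bounded, the Borel–Cantelli lemma shows that both coordinates of $W_{n+1}S_n$ eventually exceed $n^{-2}$ in absolute value. So from some depth $n_0$ on, each layer is linear on the image of the preceding ones.

Choose two inputs with linearly independent images at depth $n_0$. Their images at depth $n$ span an area of at least $C_\omega^{-1}e^{-n/m}$. This contradicts $\|X_n\|^2\le e^{-2n/m}$. ∎

## C Lyapunov Exponent Calculations: Proof of Theorem 4.1

By Section B.3, $-\lambda^-$ is the Lyapunov exponent of the network with weights $\alpha^{-1}W^{-1}$. In both cases of the theorem, the law of $W^{-1}$ is invariant under multiplication by orthogonal matrices on either side.

Right invariance makes the increments of the log-norm i.i.d. Left invariance makes the direction $\Theta$ of $W^{-1}e_1$ uniform on the sphere. Hence
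$$-\lambda^-=-\log\alpha+\mathbb E\log|W^{-1}e_1|+\mathbb E\log|\phi(\Theta)|.$$
As in [15], writing $\Theta=Z/|Z|$ for a standard Gaussian vector $Z$ gives $\mathbb E\log|\phi(\Theta)|=I(d,\alpha)-I(d,1)$.

In the orthogonal case, $|W^{-1}e_1|=1/\eta$. In the Gaussian case, $1/|W^{-1}e_1|$ is the distance from the first row of $W$ to the span of the other rows. This distance has the law of $\sigma|Z_0|$, so
$$\mathbb E\log|W^{-1}e_1|=-\log\sigma-I(1,1).$$
Substituting these values gives both formulas. ∎
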